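# A short proof of adaptive posterior rates for multivariate Dirichlet mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the theorem of Shen and Ghosal that a Dirichlet mixture of normal kernels attains the posterior rate $n^{-\beta/(2\beta+d)}$, up to a power of $\log n$, at a density with locally $\beta$-Hölder logarithm and exponential tails. The approximating mixture is written down explicitly on a lattice, and the marginal likelihood is bounded through the moments of the Dirichlet distribution. No moment matching, Kullback–Leibler neighborhoods or general rate theorems are used. The argument needs fewer conditions on the true density and gives a smaller power of $\log n$. The original statement omits two lower bounds on the prior that its proof uses. We state them and show that the result is false without them.

## 1 Introduction

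Posterior rates for Dirichlet mixtures of normal densities were obtained by Ghosal and van der Vaart, first for true densities that are themselves normal mixtures ([5]) and then for twice differentiable ones ([6]). Higher smoothness is harder to exploit, because the bias of the kernel has to be cancelled while the mixing distribution stays nonnegative. Rousseau [12] achieved this for beta mixtures, and Kruijer, Rousseau and van der Vaart [9] for finite univariate normal mixtures. A multivariate correction with signed weights appears in [4]. For Dirichlet mixtures on $\mathbb R^d$, Theorem 1 of Shen and Ghosal [14] states the rate
$$
n^{-\beta/(2\beta+d)}(\log n)^t,\qquad t>\Big(\frac d\tau+d+1\Big)\frac{\beta}{2\beta+d},\tag{1.1}
$$
where $\beta$ is the smoothness and $\tau$ the tail exponent of the true density.

The simplest earlier proof known to us is that of Shen, Tokdar and Ghosal [15]; see also [7, Theorem 9.9]. It covers more densities and full covariance matrices, which we do not treat, but its power of $\log n$ exceeds that in (1.1). It builds a signed mixing density, repairs the negative part, truncates it, and discretizes it by matching moments. It then applies a small ball estimate for the Dirichlet distribution, converts Hellinger bounds into Kullback–Leibler bounds, and invokes a rate theorem based on tests and a sieve.

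In this paper, these steps are replaced by three direct calculations.

1. We put atoms on a lattice and weight each by a fixed linear combination of nearby values of the true density. Wherever data are likely to fall, these values agree up to a factor $1+o(1)$, so the weights are automatically positive. One Taylor expansion and the Poisson summation formula bound the error.
2. The Dirichlet moment formula bounds the marginal likelihood below by a multiple of the likelihood of this single mixture, for every sample.
3. Markov's inequality, applied to the square root of a likelihood ratio, disposes of densities far from the truth.

Each device has a history. The first is Gaussian quasi-interpolation in the sense of Maz'ya and Schmidt [10], and lattice approximations with signed weights were used in Bayesian regression by Naulet and Rousseau [11]. Here we need positive weights and relative errors. The second is a familiar calculation in universal coding ([8]). The third is the upper bracketing argument of Barron, Schervish and Wasserman [2], which we apply to a reduced form of the stick-breaking sieve of [15, 16]. Our sieve needs no upper bound on the tails of the base measure. For univariate consistency, such bounds were recently removed by Bariletto and Walker [1].

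Section 2 fixes notation and assumptions, and Section 3 states the results. Section 4 constructs the approximating mixture, and Section 5 proves the rate theorem. The Appendix contains the proofs of the auxiliary statements, followed by two counterexamples that play no part in the main proof.

## 2 Notations and assumptions

### 2.1 Notations

The observations $X_1,X_2,\ldots$ are i.i.d. with density $f_0$ on $\mathbb R^d$, and $P_0$ and $E_0$ denote probability and expectation under $f_0$. We write $\phi$ for the standard normal density in any dimension. For a vector $\boldsymbol\sigma=(\sigma_1,\ldots,\sigma_d)$, put $\phi_{\boldsymbol\sigma}(x)=\prod_i\sigma_i^{-1}\phi(x_i/\sigma_i)$, and write $\phi_\sigma$ when every $\sigma_i$ equals $\sigma$. The Fourier transform is $\hat\psi(\omega)=\int e^{-i\omega\cdot y}\psi(y)\,dy$.

The Hellinger distance is given by $d_H^2(p,q)=2-2\int\sqrt{pq}$, and it satisfies $\|p-q\|_1\le2d_H(p,q)$. The letters $c,C$ and the symbols $\lesssim$, $O(\cdot)$ refer to positive constants that may depend on $f_0$ and the prior, but not on $n$ or $x$. Throughout, $n$ is sufficiently large.

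### 2.2 Assumptions on the true density

Let $\beta>0$ and let $r$ be the largest integer strictly below $\beta$. We use two of the four conditions of [14] and keep their labels.

- **(C1) Smoothness**: The function $\log f_0$ has continuous partial derivatives $l_k$ of all orders $|k|\le r$. For some polynomial $L$ and some $\gamma>0$,
$$|l_k(x)-l_k(y)|\le r!\,L(x)\|x-y\|^{\beta-r}\qquad\text{if }|k|=r,\ \|x-y\|\le\gamma .$$
- **(C4) Tail decay**: For some $\tau>0$ (called $\tau_2$ in [14]), $f_0(x)\le Ce^{-c\|x\|^\tau}$ outside a compact set.

By continuity, the last bound holds everywhere after enlarging $C$.

**Remark 1** In [14] it is also assumed that $L$ and the $l_k$ have certain finite moments. Conditions (C2) and (C3) there ask for a product density $g\lesssim f_0$, bounded below on a central cube and with monotone tails, such that $\int f_0g^{-\xi}\max(1,\|x\|^2)<\infty$ for some $\xi>0$. We use none of these.

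## 3 Main results

The prior $\Pi$ is the law of $p=p_{F,\boldsymbol\sigma}=\int\phi_{\boldsymbol\sigma}(\cdot-\mu)\,dF(\mu)$. Here $F$ is a Dirichlet process with base measure $\alpha$ of total mass $M$, and $\sigma_1,\ldots,\sigma_d$ are i.i.d. with law $G$, independently of $F$. We assume the following for some $\rho\ge1$, $\kappa>0$ and all small $u>0$.

- **(P1)** $\alpha\{\mu:\|\mu-x\|\le u\}\ge\exp\{-C(\log(1/u))^\rho\}$ whenever $f_0(x)\ge u$.
- **(P2)** $G([u,2u])\ge\exp(-Cu^{-\kappa})$.
- **(P3)** $G((0,u])\le\exp(-c/u)$.

**Theorem 1** *Assume (C1), (C4) and (P1)–(P3). Put*
$$
\lambda=\frac d\tau+\frac d2+\rho,\qquad
\epsilon_n=\max\Big\{\Big(\frac{(\log n)^\lambda}{n}\Big)^{\beta/(2\beta+d)},\ n^{-\beta/(2\beta+\kappa)}\Big\}.
$$
*Then for some constant $M_0$,*
$$\Pi\big(d_H(p,f_0)>M_0\epsilon_n\mid X_1,\ldots,X_n\big)\to0\quad\text{almost surely},$$
*and the same holds for the $L_1$-distance. In particular, the rate (1.1) holds whenever $\kappa\le d$ and $\rho\le1+d/2$.*

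Condition (P3) follows from the assumptions of [14]. The other two assumptions on the prior made there, upper bounds on the tails of $\alpha$ and $G$ at infinity, are not needed.

Conditions (P1) and (P2) are not printed in [14], and without lower bounds the statement there is false. For instance, it permits $G=\delta_1$, which forces $p\le(2\pi)^{-d/2}$ and rules out consistency at $N(0,I/4)$. Both lower bounds enter the proof in [14] at its display (5.29). That step uses Lemma 10 of [6], which requires cells of polynomially large $\alpha$-mass, as (P1) provides with $\rho=1$. It also absorbs the prior cost of the bandwidth, as (P2) permits with $\kappa\le d$; see also Remark 2. In that case Theorem 1 improves (1.1), replacing $d/\tau+d+1$ by $d/\tau+d/2+1$.

If $\alpha$ has a density at least $c\exp(-C\|x\|^a)$, then (C4) gives (P1) with $\rho=\max(1,a/\tau)$. A base density with a polynomial lower bound gives $\rho=1$ for every $\tau$. An inverse gamma law for $\sigma_i$ has $\kappa=1$, and one for $\sigma_i^2$ has $\kappa=2$.

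Even for these standard priors, neither restriction in the last sentence of Theorem 1 can simply be dropped. We do not claim that the threshold $1+d/2$ is sharp.

**Theorem 2** *Let $d=1$, $\beta=1/2$, $\tau=1/4$ and $\alpha=N(0,1)$, so that $\rho=8$. There is a density $f_0$ satisfying all the conditions of [14] such that*
$$\Pi\big(\|p-f_0\|_1\le\epsilon_n/\log n\mid X_1,\ldots,X_n\big)\to0\quad\text{almost surely}$$
*in each of the following cases:*

*(a) $\sigma_1^2$ is inverse gamma, so that $\epsilon_n=n^{-1/6}$;*

*(b) $\sigma_1$ is inverse gamma, so that $\epsilon_n=n^{-1/4}(\log n)^{25/8}$.*

In both cases (1.1) would assert the rate $n^{-1/4}(\log n)^t$ for every $t>3/2$.

## 4 Approximation results

In this section $\sigma=\sigma_n$ is a scalar satisfying
$$n^{-1/(2\beta)}\lesssim\sigma\lesssim n^{-\zeta}\tag{4.1}$$
for a fixed $\zeta>0$. Fix an even integer $K>\beta$ with $\sigma^{(K-\beta)/2}\lesssim n^{-4}$, and define the level sets
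$$S_a=\{x:f_0(x)\ge an^{-3}\}.$$
By (C4), $S_1$ lies in a ball about the origin of radius $R=C(\log n)^{1/\tau}$, and
$$P_0(S_2^c)\le(2n^{-3})^{3/4}\int f_0^{1/4}\lesssim n^{-9/4}.\tag{4.2}$$

Smoothness enters only through the following lemma.

**Lemma 1** *There is a function $W(x)=C(1+\|x\|)^m\ge1$, not depending on $n$, such that the following hold uniformly in $x\in S_1$.*

*(i) $f_0(x')/f_0(x)\to1$ uniformly over $\|x'-x\|\le\sqrt\sigma$.*

*(ii) There is a polynomial $Q_x$ of degree at most $r$, with bounded coefficients and $Q_x(0)=1$, such that for all $y\in\mathbb R^d$,*
$$f_0(x+\sigma y)=f_0(x)\big\{Q_x(y)+O\big(\sigma^\beta W(x)^\beta(1+\|y\|^K)\big)\big\}.$$

We now define the mixture. On polynomials of degree at most $r$, the linear map $Q\mapsto Q*\phi$ preserves the terms of highest degree, so it is invertible. Thus $Q(0)$ is a linear functional of $Q*\phi$. Point evaluations span the dual of this finite-dimensional space, so there are finitely many $c_j\in\mathbb R$ and $v_j\in\mathbb R^d$ with
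$$\sum_jc_j\int Q(y+v_j)\phi(y)\,dy=Q(0)\qquad(\deg Q\le r).\tag{4.3}$$
Taking $Q=1$ gives $\sum_jc_j=1$. Put $h=\sigma/\sqrt{\log n}$, $Z=h\mathbb Z^d\cap S_1$, and
$$
f_\sigma(z)=\sum_jc_jf_0(z+\sigma v_j),\qquad
\tilde q(x)=h^d\sum_{z\in Z}f_\sigma(z)\phi_\sigma(x-z),\qquad q=\frac{\tilde q}{\int\tilde q}.\tag{4.4}
$$
For example, if $d=1$ and $\beta\le4$, one can take $f_\sigma(z)=2f_0(z)-\{f_0(z-\sigma)+f_0(z+\sigma)\}/2$.

The function $f_\sigma$ is bounded, and Lemma 1(i) gives $f_\sigma/f_0\to1$ uniformly on $S_1$. Hence $q=\sum_{z\in Z}w_z\phi_\sigma(\cdot-z)$ has positive weights. Its number of atoms is
$$N=|Z|\lesssim(R/h)^d\lesssim\sigma^{-d}(\log n)^{d/\tau+d/2}.\tag{4.5}$$

**Proposition 1** *Under (C1), (C4) and (4.1),*
$$\int_{S_2}\frac{f_0^2}{q}\le1+C\sigma^{2\beta}.$$

## 5 Proof of Theorem 1

### 5.1 Some useful results

Two inequalities connect the prior with $q$. The first says that a slightly wider kernel nearly dominates a slightly shifted one on the whole space. Put $\theta=1+1/n$.

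**Lemma 2** *If $\sigma\theta\le\sigma_i\le\sigma\theta^2$ for all $i$ and $\|\mu-z\|\le\sigma/n$, then*
$$\phi_{\boldsymbol\sigma}(x-\mu)\ge e^{-3d/n}\phi_\sigma(x-z)\qquad\text{for all }x\in\mathbb R^d .$$

**Lemma 3** *Let $U_1,\ldots,U_N$ be disjoint sets with $\alpha(U_j)\ge a$, where $0<a\le1$. For every probability vector $(w_j)$ and all numbers $y_{ij}\ge0$,*
$$E\prod_{i=1}^n\sum_{j=1}^NF(U_j)y_{ij}\ge(a/n)^N(en)^{-M}\prod_{i=1}^n\sum_{j=1}^Nw_jy_{ij}.$$

Write $\epsilon=\epsilon_n$ and $s=\epsilon^{1/\beta}$. The definition of $\epsilon_n$ and (P2) give, for some $\zeta>0$,
$$s\le n^{-\zeta},\qquad s^{-d}(\log n)^\lambda\le n\epsilon^2,\qquad G([s,2s])\ge e^{-Cn\epsilon^2}.\tag{5.1}$$
It follows that $n\epsilon^2\ge n^\zeta$ and $s^{2\beta+d}\ge1/n$.

The posterior probability of a set $B$ is $\Lambda(B)/D_n$, where
$$\Lambda(B)=\int_B\prod_{i=1}^n\frac{p}{f_0}(X_i)\,d\Pi$$
and $D_n$ is the same integral over the whole parameter space. Let $\Omega_n=\{X_1,\ldots,X_n\in S_2\}$. We say that events hold *eventually* if almost surely they hold for all large $n$. By the Borel–Cantelli lemma, this is so when their failure probabilities are $O(e^{-n\epsilon^2})$. By (4.2), $\Omega_n$ also holds eventually.

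### 5.2 Proof of Theorem 1 (Part I)

We first bound $D_n$ from below. The $n$ intervals $[s\theta^k,s\theta^{k+1}]$, $0\le k<n$, cover $[s,2s]$. One of them, $I$, therefore has $G(I)\ge G([s,2s])/n$. Write $I=[\sigma\theta,\sigma\theta^2]$. Then $s/2\le\sigma\le3s$, so (4.1) holds. Let $q$ be the mixture (4.4) for this $\sigma$.

For $z\in Z$, let $U_z$ be the ball about $z$ of radius $n^{-3}\le\sigma/n$. These balls are disjoint. Condition (P1) with $u=n^{-3}$ gives $\alpha(U_z)\ge a:=\exp\{-C(\log n)^\rho\}$. If $\boldsymbol\sigma\in I^d$, Lemma 2 gives
$$p_{F,\boldsymbol\sigma}(x)\ge e^{-3d/n}\sum_{z\in Z}F(U_z)\phi_\sigma(x-z).$$
Hence, by Lemma 3,
$$
\int\prod_{i=1}^np(X_i)\,d\Pi\ \ge\ G(I)^de^{-3d}(a/n)^N(en)^{-M}\prod_{i=1}^nq(X_i)\ \ge\ e^{-Cn\epsilon^2}\prod_{i=1}^nq(X_i).
$$
The last step uses (5.1) and $N(\log n)^\rho\lesssim s^{-d}(\log n)^\lambda$, which follows from (4.5). By Proposition 1,
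$$E_0\Big[1_{\Omega_n}\prod_{i=1}^n\frac{f_0}{q}(X_i)\Big]=\Big(\int_{S_2}\frac{f_0^2}q\Big)^n\le e^{Cn\epsilon^2}.$$
Markov's inequality now yields a constant $C_*$ such that
$$D_n\ge e^{-C_*n\epsilon^2}\quad\text{eventually}.\tag{5.2}$$
Since $E_0\Lambda(B)=\Pi(B)$, a second use of Markov's inequality shows that for nonrandom sets $B_n$,
$$\Pi(B_n)\lesssim e^{-(C_*+2)n\epsilon^2}\quad\Longrightarrow\quad\Pi(B_n\mid X_1,\ldots,X_n)\to0\ \text{ a.s.}\tag{5.3}$$

### 5.3 Proof of Theorem 1 (Part II)

By Sethuraman's representation [13], $F=\sum_jV_j\delta_{\mu_j}$ with $V_j=Y_j\prod_{k<j}(1-Y_k)$, where the $Y_j\sim\mathrm{Be}(1,M)$ and $\mu_j\sim\alpha/M$ are all independent. We regard $\Pi$ as the law of these variables and $\boldsymbol\sigma$. Let $H=\lceil An\epsilon^2/\log n\rceil$ with $A=2(C_*+2)/\zeta$, and define
$$\mathcal F_n=\Big\{\min_i\sigma_i\ge1/n,\ \ \sum_{j>H}V_j\le n^{-d-3}\Big\}.$$

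*The complement of $\mathcal F_n$.* The variable $-\log\sum_{j>H}V_j$ is a sum of $H$ independent exponential variables of rate $M$, so its density at $u$ is at most $M^Hu^{H-1}/(H-1)!$. Using (P3), $H!\ge(H/e)^H$ and $H\gtrsim n^\zeta/\log n$, we get
$$
\Pi(\mathcal F_n^c)\le de^{-cn}+\Big(\frac{eM(d+3)\log n}{H}\Big)^H\le de^{-cn}+n^{-\zeta H/2}\lesssim e^{-(C_*+2)n\epsilon^2}.
$$
By (5.3), the posterior probability of $\mathcal F_n^c$ tends to zero almost surely.

*A partition of $\mathcal F_n$.* Put $t_i=1/\sigma_i$ and $b_{ij}=\mu_{j,i}/\sigma_i$, so that
$$p(x)=\sum_jV_j\prod_{i=1}^dt_i\phi(t_ix_i-b_{ij}).$$
Consider a member of $\mathcal F_n$ and a point $x\in[-n,n]^d$; this cube contains $S_2$. Deleting the terms with $j>H$ changes $p(x)$ by at most $n^{-3}$. Moving each remaining $b_{ij}$ to the nearest point of $[-2n^2,2n^2]$ changes it by at most $n^d\phi(n^2)$, because $|t_ix_i|\le n^2$.

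The resulting expression has $(d+1)H+d\lesssim n$ parameters. They range over the convex set given by $V_j\ge0$, $\sum_{j\le H}V_j\le1$, $0\le t_i\le n$ and $|b_{ij}|\le2n^2$. On this set every partial derivative with respect to a parameter is $O(n^{d+1})$. Cutting it into cubes of side $n^{-d-5}$ therefore partitions $\mathcal F_n$ into $J$ cells, with
$$\log J\lesssim H\log n\lesssim n\epsilon^2,$$
such that two densities in the same cell differ on $S_2$ by $O(n^{-3})$, and hence by at most $n^{-2}$.

*Densities far from $f_0$.* Let $B_n=\mathcal F_n\cap\{d_H(p,f_0)>M_0\epsilon\}$. From each cell that meets $B_n$, choose one $p_k\in B_n$. On $\Omega_n$,
$$\Lambda(B_n)\le\max_k\prod_{i=1}^n\frac{p_k(X_i)+n^{-2}}{f_0(X_i)}.$$
For each $k$,
$$\int\sqrt{f_0(p_k+n^{-2})}\le\int\sqrt{f_0p_k}+\frac1n\int\sqrt{f_0}\le1-\frac{M_0^2\epsilon^2}2+\frac Cn .$$
Taking square roots and bounding the maximum by a sum, we obtain
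$$E_0\big[1_{\Omega_n}\Lambda(B_n)^{1/2}\big]\lesssim Je^{-M_0^2n\epsilon^2/2}\le e^{-(C_*+3)n\epsilon^2/2}$$
if $M_0$ is large enough. By Markov's inequality, $\Lambda(B_n)\le e^{-(C_*+1)n\epsilon^2}$ eventually. With (5.2), this gives $\Lambda(B_n)/D_n\to0$ almost surely. The $L_1$ statement follows from $\|p-f_0\|_1\le2d_H(p,f_0)$. □

**Remark 2** The definition of $\epsilon_n$ and Condition (P2) were used only through (5.1). Any sequence satisfying (5.1) is therefore a posterior rate. In particular, when $\rho\le1+d/2$, the sequence $\epsilon$ in (1.1) is a rate as soon as $G([\epsilon^{1/\beta},2\epsilon^{1/\beta}])\ge e^{-Cn\epsilon^2}$. The proof also applies to a common bandwidth $\sigma_1=\cdots=\sigma_d\sim G$, with $G(I)$ in place of $G(I)^d$.

## 6 Appendix

**Proof of Lemma 1** Apply (C1) along the segment from $0$ to $x$ in steps of length at most $\gamma$. This shows that the $l_k$ with $|k|=r$ grow at most polynomially. By integration, so do those of lower order.

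Take $W(x)=C(1+\|x\|)^m\ge\max(1,2/\gamma)$, and consider on the unit ball the function
$$u_x(y)=\log f_0\big(x+y/W(x)\big)-\log f_0(x).$$
The rescaling multiplies derivatives of order $j\ge1$ by $W(x)^{-j}$. It multiplies the $(\beta-r)$-Hölder constants of the derivatives of order $r$ by $W(x)^{-\beta}$. For large $C$ and $m$, all these quantities are thus bounded uniformly in $x$. So is $u_x$ itself, since $u_x(0)=0$. By the chain rule, $e^{u_x}$ obeys bounds of the same kind, and Taylor's theorem gives
$$\Big|\frac{f_0(x+y/W(x))}{f_0(x)}-T_x(y)\Big|\lesssim\|y\|^\beta\qquad(\|y\|\le1),\tag{6.1}$$
where $T_x$ is a polynomial of degree at most $r$ with bounded coefficients and $T_x(0)=1$.

On $S_1$, $W$ is at most a power of $\log n$, so $\sqrt\sigma\,W\to0$ uniformly there. Hence (6.1) gives (i).

If $x\in S_1$ and $\|y\|>1$, the left side of (6.1) is $O(n^3+\|y\|^r)$, because $f_0$ is bounded. It is therefore $O(\|y\|^\beta+n^3\|y\|^K)$ for all $y$. Replace $y$ by $\eta y$, where $\eta=\sigma W(x)\le\sqrt\sigma$. The choice of $K$ gives $n^3\eta^K\lesssim\eta^\beta$, and (ii) follows with $Q_x(y)=T_x(\eta y)$. □

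**Proof of Proposition 1** Let $\delta=h/\sigma=(\log n)^{-1/2}$. For a Schwartz function $\psi$ and $a\in\mathbb R^d$, the Poisson summation formula states that
$$\delta^d\sum_{y\in a+\delta\mathbb Z^d}\psi(y)=\sum_{k\in\mathbb Z^d}\hat\psi(2\pi k/\delta)e^{2\pi ik\cdot a/\delta}.$$
Take $\psi=Q\phi$, where $Q$ is a polynomial of degree at most $K$ with bounded coefficients. Then $|\hat\psi(\omega)|\lesssim e^{-\|\omega\|^2/4}$, so the $k$th term is $O(n^{-\pi^2\|k\|^2})$. Uniformly in $a$,
$$\delta^d\sum_{y\in a+\delta\mathbb Z^d}Q(y)\phi(y)=\int Q\phi+O(1/n).\tag{6.2}$$

*Inside $S_2$.* Fix $x\in S_2$ and substitute $z=x+\sigma y$. By Lemma 1(ii), (6.2) and (4.3), the sum over the whole lattice is
$$
\begin{aligned}
h^d\sum_{z\in h\mathbb Z^d}f_\sigma(z)\phi_\sigma(x-z)
&=\delta^d\sum_{y\in-x/\sigma+\delta\mathbb Z^d}\phi(y)\sum_jc_jf_0\big(x+\sigma(y+v_j)\big)\\
&=f_0(x)\big\{1+O(1/n)+O(\sigma^\beta W(x)^\beta)\big\}.
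\end{aligned}
$$
Here (6.2) is applied to $\sum_jc_jQ_x(y+v_j)$ for the main term and to $1+\|y\|^K$ for the remainder.

A lattice point outside $Z$ has $f_0(z)<f_0(x)/2$, so $\|y\|>\sigma^{-1/2}$ by Lemma 1(i). The total contribution of such points is, in absolute value, at most
$$C\sigma^{K/2}\delta^d\sum_y\|y\|^K\phi(y)\lesssim n^{-4}\le f_0(x)/n.$$
Since $1/n\lesssim\sigma^{2\beta}$, we conclude that
$$\tilde q=f_0\{1+O(\sigma^\beta W^\beta)\}\quad\text{on }S_2.\tag{6.3}$$

*Outside $S_2$.* For a standard normal vector $\xi$,
$$\int_{S_2^c}\tilde q=h^d\sum_{z\in Z}f_\sigma(z)\Pr(z+\sigma\xi\notin S_2).$$
If $z\in S_4$, Lemma 1(i) bounds the probability by $\Pr(\|\xi\|>\sigma^{-1/2})\lesssim\sigma^{K/2}\lesssim n^{-4}$. If $z\in Z\setminus S_4$, then $f_\sigma(z)\lesssim n^{-3}$. Therefore
$$\int_{S_2^c}\tilde q\lesssim h^dNn^{-3}\lesssim R^dn^{-3}\lesssim1/n.\tag{6.4}$$

*Conclusion.* By (C4), every power of $W$ is $P_0$-integrable. Thus (4.2), (6.3) and (6.4) give $\int\tilde q=1+O(\sigma^\beta)$, and (6.3) and (6.4) hold for $q$ as well. In particular $q\ge f_0/2$ on $S_2$. Integrating the identity $f_0^2/q=(f_0-q)^2/q+2f_0-q$ over $S_2$ gives
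$$\int_{S_2}\frac{f_0^2}q\le C\sigma^{2\beta}\int f_0W^{2\beta}+2-\Big(1-\frac Cn\Big)=1+O(\sigma^{2\beta}).\qquad\square$$

**Proof of Lemma 2** It suffices to treat one coordinate. By the Cauchy–Schwarz inequality and $\sigma_i^2-\sigma^2\ge2\sigma^2/n$,
$$\frac{(x_i-\mu_i)^2}{\sigma_i^2}\le\frac{(x_i-z_i)^2}{\sigma^2}+\frac{(z_i-\mu_i)^2}{\sigma_i^2-\sigma^2}\le\frac{(x_i-z_i)^2}{\sigma^2}+\frac1{2n}.$$
Also $\sigma/\sigma_i\ge\theta^{-2}\ge e^{-2/n}$. □

**Proof of Lemma 3** Expand both products and compare the coefficients of $y_{1j_1}\cdots y_{nj_n}$. Let $n_j$ be the number of $i$ with $j_i=j$, and write $x^{[k]}=x(x+1)\cdots(x+k-1)$. The Dirichlet moment formula gives
$$E\prod_jF(U_j)^{n_j}=\frac{\prod_j\alpha(U_j)^{[n_j]}}{M^{[n]}}.$$
We have $\alpha(U_j)^{[n_j]}\ge(a/n)\,n_j!$. This is trivial for $n_j=0$, and otherwise the left side is at least $a(n_j-1)!$. Also $M^{[n]}/n!\le\prod_{k\le n}(1+M/k)\le(en)^M$. The moment is therefore at least
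$$(a/n)^N(en)^{-M}\frac{\prod_jn_j!}{n!}\ge(a/n)^N(en)^{-M}\prod_jw_j^{n_j},$$
because a multinomial probability is at most one. □

The proof of Theorem 1 is now complete. It remains to give the counterexamples.

**Proof of Theorem 2** Let $g(x)\propto\exp\{-(1+|x|)^{1/4}\}$ be a density, and put
$$f_0(x)\propto g(x)\Big\{1+\frac15\sum_{k\ge1}2^{-k/2}\cos(2^kx)\Big\}.$$
The factor in braces lies in $[1/2,3/2]$ and is a Weierstrass function, Hölder of order $1/2$. Thus (C1) holds with constant $L$, (C4) holds with $\tau=1/4$, and the conditions in Remark 1 hold with this $g$. Since $g$ is even, and convex and decreasing on $[0,\infty)$, Pólya's criterion gives $\hat g\ge0$. Hence $\hat f_0(2^k)\ge c2^{-k/2}$ for all $k\ge1$.

Let $\eta=\epsilon_n/\log n$, $s=\epsilon_n^2$ and $B_n=\{\|p-f_0\|_1\le\eta\}$. By (5.3), it suffices to show that $-\log\Pi(B_n)/(n\epsilon_n^2)\to\infty$. This is the route to lower bounds taken by Castillo [3].

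Choose $k$ with $2\eta\le c2^{-k/2}<4\eta$, and let $\omega=2^k$. On $B_n$ we have $e^{-\sigma_1^2\omega^2/2}\ge|\hat p(\omega)|\ge\eta$, so
$$\sigma_1\lesssim\eta^2\sqrt{\log n}=s(\log n)^{-3/2}.\tag{6.5}$$

In case (a), $n\epsilon_n^2=s^{-2}$, while (6.5) has prior probability at most $\exp\{-cs^{-2}(\log n)^3\}$. This proves (a).

In case (b), $n\epsilon_n^2=s^{-1}(\log n)^{25/2}$. Let $T=\{(\log n)/10\}^4$, so that $f_0\gtrsim n^{-1/5}$ on $[T,2T]$. Split this range into $m=\lfloor c's^{-1}(\log n)^5\rfloor$ intervals of equal length $\ell$. If $c'$ is small, (6.5) implies that an $N(0,\sigma_1^2)$ variable exceeds $\ell/3$ in absolute value with probability at most $1/n$.

Suppose that $p\in B_n$ and that one of these intervals has $F$-mass below $1/n$. Its middle third then has $p$-mass at most $2/n$, but $f_0$-mass at least $c\ell n^{-1/5}\gg1/n$. If half of the intervals were of this kind, we would have $\|p-f_0\|_1\gtrsim Tn^{-1/5}\gg\eta$. So on $B_n$, at least $k'=\lceil m/2\rceil$ intervals have $F$-mass at least $1/n$.

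For any specified intervals $I_1,\ldots,I_{k'}$, Markov's inequality and the Dirichlet moment formula bound the probability of this by
$$n^{k'}E\prod_jF(I_j)\le n^{k'}\prod_j\alpha(I_j)\le(ne^{-T^2/2})^{k'}.$$
Summing over at most $2^m$ choices gives
$$\Pi(B_n)\le e^{-cmT^2}\le\exp\{-cs^{-1}(\log n)^{13}\}.$$
Since $13>25/2$, this proves (b). □
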